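\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,graphicx,times}
\usepackage[left=3cm,right=2.6cm,top=2.1cm,bottom=2.1cm]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ke}{K_\eps}
\newcommand{\Se}{S_\eps}

\title{Minimax Optimal High Probability Convergence of Distributed Convex
Optimization with Heavy-tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the minimization of an average of $N$ smooth convex
functions over a time-varying directed network, when the gradient noise has only
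a bounded $p$-th moment, $p\in(1,2]$. An accelerated clipped algorithm is
proposed in which larger samples are spread over the network for longer before
they are used. Without knowing the number $T$ of rounds, every agent attains the
optimal rate $\mathcal O((\log(1/\delta)/(NT))^{(p-1)/p})$ with probability
$1-\delta$. This improves the rate
$\mathcal O(T^{-(p-1)/(2p)}\log^2(T/\delta))$ of Yang, Lu and Wang. A lower
bound for all randomized algorithms is also proved. For each fixed $p$ and
$\delta$, the two bounds determine the minimax number of rounds up to a constant
factor, jointly in the accuracy, the smoothness, the noise level, the number of
agents and the mixing time. In particular, they identify the logarithmic factor
that noise adds to the cost of communication.
\end{abstract}

\section{Introduction}
In a multi-agent optimization problem, each agent samples the gradient of its own
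cost and exchanges information with its neighbors. When the noise has infinite
variance, a rare large sample can move one agent far from the others. Clipping
prevents this, but it creates a conflict. A low clipping level is needed for
consensus, while a high one is needed to keep the bias small.

Yang, Lu and Wang \cite{YLW} analyze distributed clipped stochastic gradient
descent for convex $L$-smooth costs over $B$-strongly connected graphs. For noise
with $p$-th moment at most $\sigma^p$, their main theorem yields the high
probability rate $\mathcal O(T^{-(p-1)/(2p)}\log^2(T/\delta))$ without prior
knowledge of $T$. The exponent is half of the centralized one, and the constant
grows with $N$.

To compare with other results, let $\eps$ be the target accuracy, let $R$ bound
the initial distance to a minimizer, and put
\begin{equation}\label{SK}
q=\frac{p}{p-1},\qquad \Se=\Big(\frac{\sigma R}{\eps}\Big)^q,\qquad
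\Ke=\sqrt{\frac{LR^2}{\eps}}.
\end{equation}
For a single agent, accelerated clipped methods use about $\Se+\Ke$ samples
\cite{Sadiev,Nguyen}. With a central server, Gorbunov et al.\ \cite{Gorbunov}
reduce the first term to $\Se/N$, up to logarithms. Without a server, optimal
heavy-tailed sample complexities with linear speedup have recently been obtained
for finding stationary points of nonconvex costs \cite{WLL,ACS}. For convex
costs, acceleration with exact gradients over time-varying graphs is studied in
\cite{LiLin}. The closest stochastic result is due to Kluger, Attia and Koren
\cite{KAK}. It treats finite variance on a fixed undirected graph, holds in
expectation, and is optimal up to logarithmic factors among linear-span methods.
Table \ref{tab} summarizes the convex results.

\begin{table}[t]
\caption{Rounds needed for accuracy $\eps$ on smooth convex problems at fixed
confidence. $B^*$ bounds the local gradients at the minimizer, and ``gap'' is the
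spectral gap.}
\label{tab}
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{lllll}
\toprule
Ref. & Network & Moment & Guarantee & Rounds\\
\midrule
Nguyen et al.\ \cite{Nguyen} & One agent & $p\in(1,2]$ & High prob. &
$\mathcal O(\Se+\Ke)$\\
Gorbunov et al.\ \cite{Gorbunov} & Server & $p\in(1,2]$ & High prob. &
$\widetilde{\mathcal O}\big(\Se/N+\Ke+(B^*R/(\sqrt N\eps))^{1/2}\big)$\\
Kluger et al.\ \cite{KAK} & Fixed, undirected & $p=2$ & Expectation &
$\widetilde{\mathcal O}(\Se/N+\Ke/\sqrt{\rm gap})$\\
Yang et al.\ \cite{YLW} & Time-varying, directed & $p\in(1,2]$ & High prob. &
$\widetilde{\mathcal O}(\eps^{-2q})$\\
\textbf{This work} & Time-varying, directed & $p\in(1,2]$ & High prob. &
(\ref{answer}), upper and lower bound\\
\bottomrule
\end{tabular}}
\end{table}

In this paper, we determine the complexity of the problem of \cite{YLW} with no
logarithmic gap. Let $\tau$ be the number of rounds in which the network halves
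any disagreement. For fixed $p$ and $\delta$, the minimax number of rounds is
\begin{equation}\label{answer}
\Theta\left(\frac{\Se}{N}+\tau\Ke\log\Big(2+\frac{\Se}{\tau\Ke^{q/2}}\Big)
+\tau\log N\right).
\end{equation}
To our knowledge, this is new even for $p=2$. It shows that a logarithmic factor
on the accelerated term, such as the one in \cite{KAK}, cannot be removed in
general, even on a fixed expander. Logarithmic overheads are known in other
models, namely intermittent communication \cite{WBSS} and deterministic problems
with nonuniform convexity \cite{YK}.

The new algorithmic ingredient resolves the conflict described above. The
clipping level is high, but each sample waits for a number of stages that grows
with its norm, and it is averaged over the network while it waits. Samples are
also discarded by a fair coin, so that a waiting sample cannot be predicted from
the iterates.

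Section \ref{Sec2} describes the model and the algorithm. Section \ref{Sec3}
states the results, Section \ref{Sec4} works out two examples, and Section
\ref{Sec5} concludes. The longer proofs are in the Appendix.

\textbf{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, and
$[N]=\{1,\dots,N\}$. For an array $\bs a=(a_1,\dots,a_N)$ of vectors, we write
$\bar a=\frac1N\sum_ia_i$, $\bs a^\perp=(a_i-\bar a)_i$,
$|\bs a|^2=\frac1N\sum_i\|a_i\|^2$ and $(M\bs a)_i=\sum_j[M]_{ij}a_j$. The
operator $\clip_\lambda$ is the projection onto the ball of radius $\lambda$
about the origin. Throughout, $N\ge2$, $\delta\in(0,1/4]$ and
$\Lambda=\log(1/\delta)$. The letter $C$ denotes absolute constants, and
$c_p,C_p$ denote positive constants depending only on $p$.

\section{Preliminaries and Problem Formulation}\label{Sec2}
\subsection{Distributed Optimization with Heavy-tailed Gradients}
The agents aim to minimize $f(x)=\frac1N\sum_{i=1}^Nf_i(x)$ over $\R^d$. In each
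\emph{round}, agent $i$ makes at most one call to a stochastic oracle for
$\nabla f_i$ and then communicates once with its current neighbors.

\begin{assu}\label{a1}
Each $f_i$ is convex and $L$-smooth, and $f$ has a minimizer $x^*$ with
$\|x^*\|\le R$.
\end{assu}
We write $f^*=f(x^*)$ and let $B^*$ be an upper bound on
$\max_i\|\nabla f_i(x^*)\|$.

\begin{assu}\label{a2}
A call of agent $i$ at $x$ returns a vector $\widehat\nabla f_i(x)$, which is a
function of $x$ and a fresh independent random seed. For some $\sigma>0$ and
$p\in(1,2]$,
\[
\E\widehat\nabla f_i(x)=\nabla f_i(x),\qquad
\E\|\widehat\nabla f_i(x)-\nabla f_i(x)\|^p\le\sigma^p .
\]
\end{assu}

\begin{assu}\label{a3}
The network is a deterministic sequence of doubly stochastic matrices $W_t$.
Agent $i$ hears agent $j\ne i$ in round $t$ if and only if $[W_t]_{ij}>0$. For
some integer $\tau\ge1$ and all $t\ge1$,
\[
\Big\|W_{t+\tau-1}\cdots W_t-\tfrac1N\bs1\bs1^\top\Big\|\le\tfrac12 .
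\]
\end{assu}
Assumption \ref{a3} covers all the networks of \cite{YLW}. There, the entries of
a product of $t$ consecutive matrices are within $\gamma\beta^t$ of $1/N$, for
some $\gamma\ge1$ and $\beta<1$ \cite[Lemma 1]{YLW}. Hence one can take
$\tau=\lceil\log(2N\gamma)/\log(1/\beta)\rceil$. Independence between agents is
the source of the speedup in $N$. Remark \ref{remdep} treats the dependent case.

\subsection{Distributed Algorithm with Clipping and Delayed Release}
Fix an integer $K\ge1$ and set
\begin{gather*}
\kappa=\frac{LR}{K^2},\quad \Delta=\sqrt K\kappa,\quad \lambda=NK\kappa,\quad
\eta=\frac1{1600L},\quad n=16\Big\lceil\log\frac8\delta\Big\rceil,\\
b=\Big\lceil\frac\tau n+\frac{(2\sigma/\kappa)^q}{NK}\Big\rceil,\quad
\sigma_b=2\sigma b^{-1/q},\quad \theta=\Delta\max\{1,(\sigma_b/\Delta)^q\},\\
\ell=\Big\lceil q+1+\log_2\frac\theta\Delta\Big\rceil,\quad \rho=2^{-\ell},\quad
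\ell'=\ell+\Big\lceil\log_2\Big(NK\Big(1+\frac{B^*}{LR}\Big)\Big)\Big\rceil .
\end{gather*}
Since $(\sigma_b/\kappa)^q\le\lambda/\kappa$,
$(\sigma_b/\Delta)^q\le\theta/\Delta$ and $q(p-1)=p$, these choices give
\begin{equation}\label{cond}
\sigma_b^p\lambda^{1-p}\le\kappa,\quad \sigma_b^p\theta^{1-p}\le\Delta,\quad
\sigma_b\le\theta,\quad \rho\theta\le\Delta,\quad 2^q\rho\le\tfrac12 .
\end{equation}
The \emph{level} of a vector $y$ is the least integer $j\ge0$ with
$\|y\|\le2^{qj}\theta$. Let $J$ be the level of a vector of norm $2\lambda$. Then
$J\le\lceil q^{-1}\log_2(2N\sqrt K)\rceil$.

The algorithm has stages $k=0,\dots,K$. A stage consists of $2nb$ sampling rounds
followed by $\tau\ell$ averaging rounds. Stages $0$ and $K$ use $\tau\ell'$
averaging rounds instead. Let $M_k$ be the product of the matrices $W_t$ over the
averaging rounds of stage $k$. By Assumption \ref{a3},
\begin{equation}\label{mix}
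\overline{M_k\bs a}=\bar a,\qquad |(M_k\bs a)^\perp|\le\rho\,|\bs a^\perp|,
\end{equation}
with $2^{-\ell'}$ in place of $\rho$ for $k\in\{0,K\}$.

In stage $k$, agent $i$ forms $2n$ batch means, each from $b$ oracle calls at its
state $x_{i,k}$. Among the first $n$ of them it selects a \emph{center}
$c_{i,k}$, namely one that minimizes the radius of the smallest closed ball about
it containing more than $n/2$ of these $n$ points. Let
$\widehat g_{i,k,1},\dots,\widehat g_{i,k,n}$ be the other batch means. With
independent fair coins $\chi_{i,k,h}\in\{0,1\}$, the agent computes
\[
Y_{i,k,h}=2\chi_{i,k,h}\clip_\lambda(\widehat g_{i,k,h}-c_{i,k}).
\]
Let $Y^j_{i,k,h}$ equal $Y_{i,k,h}$ if this vector has level $j$, and $0$
otherwise. Put $y^j_{i,k}=\frac1n\sum_hY^j_{i,k,h}$. The updates are
\begin{equation}\label{alg}
\begin{cases}
\bs r^j_k=\bs y^j_k+M_{k-1}\bs r^{j+1}_{k-1},\qquad 0\le j\le J,\\
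\bs u_k=\bs c_k+\bs r^0_k,\\
\bs v_k=M_k(\bs v_{k-1}+\bs u_k-\bs u_{k-1}),\\
\bs s_k=M_k\bs s_{k-1}+k\bs v_k,\\
z_{i,k+1}=\clip_R\big(-\eta(s_{i,k}+(k+1)v_{i,k})\big),\\
\bs x_{k+1}=\frac{k}{k+2}M_k\bs x_k+\frac{2}{k+2}\bs z_{k+1}.
\end{cases}
\end{equation}
Here $\bs x_0=\bs z_0=0$, $\bs r_k^{J+1}=0$, and all arrays with index $-1$ are
zero. The output is $\hat{\bs x}=M_K\bs x_K$. All products with $M_k$ are
computed together, so a message contains $J+3$ vectors. The first two lines of
(\ref{alg}) give
\begin{equation}\label{release}
\bs u_k=\bs c_k+\bs y_k^0+\sum_{j=1}^{\min\{k,J\}}M_{k-1}\cdots M_{k-j}\,
\bs y^j_{k-j}.
\end{equation}
Thus a sample of level $j$ is released after $j$ stages of averaging.

\begin{rem}
Apart from the delays and the coins, the components of (\ref{alg}) are known. The
center is the median of \cite{NY,HS}, and clipping about a reference vector is
used in \cite{Nazin,Gorbunov}. The last four lines combine gradient tracking
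\cite{NOS}, distributed dual averaging \cite{DAW}, and acceleration by optimism
and iterate averaging \cite{Cutkosky,Joulani}. As in \cite{YLW}, the tuning uses
$p$, $\delta$, $N$ and bounds on the problem and network constants.
\end{rem}

\section{Main Results}\label{Sec3}
Assumptions \ref{a1}--\ref{a3} hold throughout this section. We first bound the
network error and the optimization error along every sample path, and then we
control the noise. Let $g_{i,k}=\nabla f_i(x_{i,k})$ and
$\bs\xi_k=\bs u_k-\bs g_k$. For $k\in[K]$, let
$e_{i,k}=s_{i,k-1}+kv_{i,k-1}-\bar s_k$, which is the error of agent $i$ in
predicting $\bar s_k$. Define nonnegative numbers by
\begin{gather*}
E^2=\sum_{k=1}^K|\bs e_k|^2,\qquad
H^2=\sum_{k=1}^Kk^2|\bs g_k-\bs g_{k-1}|^2,\qquad
Z^2=\sum_{k=1}^K\|\bar z_k-\bar z_{k-1}\|^2,\\
\Xi_1^2=\sum_{k=0}^K\|\bar\xi_k\|^2,\qquad
\Xi_2^2=\sum_{k=0}^K|\bs\xi_k^\perp|^2,\qquad \Xi=\Xi_1+\rho\,\Xi_2 .
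\end{gather*}

\begin{lemma}\label{lemnet}
On every sample path,
\[
E\le4H+6LR+30K\Xi,\qquad \sum_{k=1}^K(k+1)^2|\bs x_k^\perp|^2\le16\eta^2E^2 .
\]
\end{lemma}
\textit{Proof:} See Appendix \ref{pnet}.

\medskip
Smoothness and convexity supply a negative multiple of $H^2$, which absorbs the
term $H$. For this reason the agents never need accurate consensus within a
stage. Let $A_k=k(k+1)/2$. Put $w_k=k(\bar z_k-x^*)$ for $0\le k\le K$, and
$w_k=0$ for $k>K$.

\begin{lemma}\label{lemopt}
On every sample path,
\[
A_K(f(\bar x_K)-f^*)\le C\Big(LR^2+\frac{K^2\Xi^2}{L}\Big)-400LZ^2
-\sum_{k=0}^K\langle\bar\xi_k,w_k\rangle .
\]
\end{lemma}
\textit{Proof:} See Appendix \ref{popt}.

\medskip
Next we consider the clipped samples. Let
$U_{i,k}=(1+\|c_{i,k}-g_{i,k}\|/\sigma_b)^2$ and $Q_k=\frac1N\sum_iU_{i,k}\ge1$.
For an index $a=(i,k,h)$, write $k(a)=k$, $c_a=c_{i,k}$, $g_a=g_{i,k}$ and
$U_a=U_{i,k}$. Let $\E_a$ denote expectation given $(x_{i,k},c_{i,k})$.

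\begin{lemma}\label{lemsample}
With probability at least $1-\delta/8$, we have $\sum_{k=0}^KQ_k^2\le C_1K$,
where $C_1=2e\cdot25^4$. Moreover, for every $a$ and every $j\ge1$,
\[
\|c_a+\E_aY_a-g_a\|\le\kappa U_a,\qquad \E_a\|Y_a\|^2\le2\lambda\kappa U_a,
\qquad \E_a\|Y_a^j\|\le2^{2-j}\Delta U_a .
\]
\end{lemma}
\textit{Proof:} See Appendix \ref{psample}.

\medskip
We use the following Bernstein inequality. It is obtained by applying
\cite[Theorem 3.4]{Pinelis} to the martingale stopped just before its predictable
variation exceeds $v$.

\begin{lemma}[\cite{Pinelis}]\label{lembern}
Let $(d_t)$ be a finite martingale difference sequence in a Euclidean space, with
$\|d_t\|\le\alpha$. For all $r,v>0$,
\[
\PP\Big\{\Big\|\sum_td_t\Big\|\ge r,\ \sum_t\E[\|d_t\|^2\mid\mathcal F_{t-1}]
\le v\Big\}\le2\exp\Big(-\frac{r^2}{2v+2\alpha r/3}\Big).
\]
\end{lemma}

The samples released in a single stage may have a bias of order $\Delta$, which
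is $\sqrt K$ times too large to be summed directly. The next lemma shows that the
later releases compensate for it.

\begin{lemma}\label{lemnoise}
With probability at least $1-\delta$,
\[
\Xi\le\frac{CLR}{K}\qquad\text{and}\qquad
\Big|\sum_{k=0}^K\langle\bar\xi_k,w_k\rangle\Big|\le CLR(R+Z).
\]
\end{lemma}
\textit{Proof:} See Appendix \ref{pnoise}.

\medskip
These lemmas lead to the upper bound.

\begin{thm}\label{thmup}
There is an absolute constant $C_0\ge1$ such that, for every $K\ge1$, algorithm
(\ref{alg}) satisfies
\[
\max_{i\in[N]}f(\hat x_i)-f^*\le\frac{C_0LR^2}{K^2}
\]
with probability at least $1-\delta$. Its number of rounds is deterministic and
at most
\begin{equation}\label{rounds}
C_p\Big[\frac\Lambda N\Big(\frac{\sigma K^2}{LR}\Big)^q
+\tau K\log\Big(2+\frac\Lambda\tau\Big(\frac{\sigma K^{3/2}}{LR}\Big)^q\Big)
+K\Lambda+\tau\log\Big(N+\frac{NB^*}{LR}\Big)\Big].
\end{equation}
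If the agents may relay $N$ labeled vectors per message during stage $0$, then a
variant that does not use $B^*$ has the same guarantee, with $B^*$ replaced by
$0$ in (\ref{rounds}).
\end{thm}
\textit{Proof:} See Appendix \ref{pup}.

\medskip
To work without a horizon, run the algorithm with $K=1,2,4,\dots$ in turn. Let
$\hat x_{i,T}$ be the output of the last run completed by round $T$, or $0$ if
there is none.

\begin{corollary}\label{corany}
Let $D=\Lambda+\tau\log(2N(1+B^*/(LR)))$. For every $T\ge1$, with probability at
least $1-\delta$,
\[
\max_{i\in[N]}f(\hat x_{i,T})-f^*\le
C_p\Big[\sigma R\Big(\frac{\Lambda}{NT}\Big)^{\frac{p-1}{p}}
+\frac{LR^2D^2}{T^2}\Big].
\]
\end{corollary}
\textit{Proof:} Since $\log(2+x)\le\log(2N)+x/N$ and $q\ge2$, the quantity
(\ref{rounds}) is at most $C_p[\frac\Lambda N(\sigma K^2/(LR))^q+KD]$. Let $K$ be
the parameter of the first run not completed by round $T$. Summing a geometric
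series shows that $T$ obeys the same bound with a larger $C_p$. Hence either
$LR/K^2\le C_p\sigma(\Lambda/(NT))^{1/q}$ or $1/K\le C_pD/T$. If $K\ge2$, the
previous run has error at most $4C_0LR^2/K^2$ with probability at least
$1-\delta$. If $K=1$, we use $f(0)-f^*\le LR^2/2$. \hfill$\square$

\begin{rem}
The leading term does not involve $\tau$, $B^*$ or $\log T$. If the run with
$K=2^r$ uses the failure probability $\delta/((r+1)(r+2))$, then the bound holds
for all $T$ simultaneously, with $\Lambda+2\log\log_2(8T)$ in place of $\Lambda$.
The time average of the errors, which is the criterion used in \cite{YLW}, is
then $\mathcal O((\log\log T/T)^{(p-1)/p})$.
\end{rem}

We turn to the lower bound. An algorithm may now be arbitrary. It may know the
graphs, use shared randomness, query any points and send messages of any size.
Fix $L,R,\sigma,p,N,\tau$. Let $T^*(\eps,\delta)$ be the least $T$ with the
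following property: for every $d$ and every network satisfying Assumption
\ref{a3}, some algorithm with $T$ rounds achieves
$\PP\{\max_if(\hat x_i)-f^*\le\eps\}\ge1-\delta$ on all problems satisfying
Assumptions \ref{a1} and \ref{a2}. Recall (\ref{SK}).

\begin{thm}\label{thmlow}
If $0<\eps\le LR^2/5000$, then
\[
T^*(\eps,\delta)\ge c_p\Big[\frac{\Se\Lambda}{N}\mathbf 1_{\{\sigma R\ge16\eps\}}
+\tau\Ke\log\Big(2+\frac{\Se}{\tau\Ke^{q/2}}\Big)+\tau\log N\Big].
\]
The bound holds already for problems with $B^*=0$, on a $\tau$-strongly connected
network whose nonzero weights are bounded below by an absolute constant.
\end{thm}
\textit{Proof:} See Appendix \ref{plow}.

\begin{corollary}\label{corminimax}
Let $0<\eps\le LR^2/5000$ and
\[
\Psi=\frac{\Se\Lambda}{N}+\tau\Ke\log\Big(2+\frac{\Se}{\tau\Ke^{q/2}}\Big)
+\tau\log N .
\]
If $\sigma R\ge16\eps$, then
\[
c_p\Psi\le T^*(\eps,\delta)\le C_p\big[\Psi+\Ke(\Lambda+\tau\log\Lambda)\big].
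\]
For every $\sigma>0$, $T^*(\eps,\delta)$ has the order (\ref{answer}), with
constants depending only on $p$ and $\delta$.
\end{corollary}
\textit{Proof:} For the upper bound, apply the last statement of Theorem
\ref{thmup} with $K=\lceil\sqrt{C_0}\Ke\rceil$, and use
$\log(2+\Lambda x)\le\log(2+x)+\log\Lambda$. This is valid for every $\sigma$.
The lower bound is Theorem \ref{thmlow}. If $\sigma R<16\eps$, then
$\Se/N\le16^q$, so this term is absorbed by the second term of (\ref{answer}).
\hfill$\square$

\begin{rem}
Except for the relaying variant, the proof of Theorem \ref{thmup} uses the
network only through (\ref{mix}). On a fixed undirected graph, Chebyshev
averaging \cite{Scaman} therefore gives (\ref{rounds}) with
$\tau=\mathcal O(1/\sqrt{\rm gap})$.
\end{rem}

\begin{rem}\label{remdep}
Suppose that seeds are independent across rounds, but possibly dependent across
agents within a round. Replace $N$ by $1$ in the definitions of $\lambda$ and
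$b$, and take $\theta=2\lambda$. Then $J=0$, $\ell\le C_p\log(2K)$, and
(\ref{cond}) still holds. In Appendix \ref{pnoise}, reveal the $N$ samples with
the same $(k,h)$ together. By Jensen's inequality, the bounds (\ref{incr}) are
unchanged. Thus Corollary \ref{corany} holds with $T$ in place of $NT$ and
$D+\tau\log(2T)$ in place of $D$. In particular, the exponent $(p-1)/p$ does not
require independence between agents.
\end{rem}

\section{Examples}\label{Sec4}
The following examples evaluate the bounds analytically. In both, $p=3/2$, so
that $q=3$, and $\delta$ is fixed.

\textbf{Example 1.} The experiments in \cite{YLW} use Student noise with two
degrees of freedom. It has infinite variance and a finite moment of order $3/2$.
With this moment, the rate in \cite{YLW} is $T^{-1/6}\log^2T$, whereas Corollary
\ref{corany} gives $(NT)^{-1/3}$. The leading term in the number of rounds drops
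from about $\eps^{-6}$ to $\eps^{-3}/N$.

\textbf{Example 2.} Let $N=\lceil\Ke^3\rceil$ and $\Se=\tau\Ke^\alpha$, with
$\alpha>0$ fixed and $\Ke\to\infty$. Corollary \ref{corminimax} gives
\[
T^*\asymp\begin{cases}
\tau\Ke,&\alpha\le3/2,\\
\tau\Ke\log\Ke,&3/2<\alpha\le4,\\
\tau\Ke^{\alpha-3},&\alpha>4.
\end{cases}
\]
In the middle range, the problem is strictly harder than the sum of its sampling
cost and its noiseless communication cost. For $1<\alpha\le3/2$, each stage needs
on average the samples of polynomially many agents, and yet $\mathcal O(\tau)$
rounds per stage suffice. In this range our upper bound relies on the delayed
release.

\section{Conclusion}\label{Sec5}
An accelerated clipped algorithm with delayed release has been proposed for
distributed convex optimization under heavy-tailed noise. It attains the optimal
high probability rate with linear speedup and does not need the horizon. Together
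with the lower bound, it gives the minimax number of rounds (\ref{answer}) for
every fixed confidence level.

Some questions are not settled here. When $\delta\to0$, the statistical term is
tight, but the bounds of Corollary \ref{corminimax} differ by the additive term
$\Ke(\Lambda+\tau\log\Lambda)$. The lower bound concerns the worst network with a
given $\tau$, in high dimension. Finally, we make no claim about the best
possible rate of the simpler recursion analyzed in \cite{YLW}.

\section{Appendix}
\subsection{Proof of Lemma \ref{lemnet}}\label{pnet}
By (\ref{mix}) and (\ref{alg}), we have $\bar v_k=\bar u_k$ and
$\bar s_k=\bar s_{k-1}+k\bar u_k$. Therefore
\begin{equation}\label{edec}
|\bs e_k|\le|\bs s_{k-1}^\perp|+k|\bs v_{k-1}^\perp|+k\|\bar u_k-\bar u_{k-1}\|.
\end{equation}
Let $V^2=\sum_{k=0}^{K-1}(k+1)^2|\bs v_k^\perp|^2$. For $k\ge1$,
\[
|\bs v_k^\perp|\le\rho\big(|\bs v_{k-1}^\perp|+|\bs g_k-\bs g_{k-1}|
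+|\bs\xi_k^\perp|+|\bs\xi_{k-1}^\perp|\big).
\]
Multiplying by $k+1\le2k$ and using the triangle inequality in $\ell^2$ gives
$V\le|\bs v_0^\perp|+2\rho(V+H+2K\Xi_2)$. Since $|\bs g_0|\le B^*+LR$, the choice
of $\ell'$ gives
\begin{equation}\label{v0}
|\bs v_0^\perp|\le2^{-\ell'}(|\bs g_0|+|\bs\xi_0^\perp|)\le LR+\rho\,\Xi_2 .
\end{equation}
As $2\rho\le1/2$, it follows that $V\le2LR+H+10K\rho\,\Xi_2$.

Next, $\bs s_0=0$ and
$|\bs s_k^\perp|\le\rho|\bs s_{k-1}^\perp|+k|\bs v_k^\perp|$. So the three terms
in (\ref{edec}), as sequences indexed by $k\in[K]$, have $\ell^2$ norms at most
$2V$, $V$ and $H+2K\Xi_1$. Adding them proves the first claim.

The map $\clip_R$ is nonexpansive, so
$\|z_{i,k}-\clip_R(-\eta\bar s_k)\|\le\eta\|e_{i,k}\|$. This implies
$|\bs z_k^\perp|\le\eta|\bs e_k|$. The last line of (\ref{alg}) now gives
\[
(k+1)|\bs x_k^\perp|\le\rho\,k|\bs x_{k-1}^\perp|+2\eta|\bs e_k| .
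\]
Taking $\ell^2$ norms, with $\bs x_0=0$ and $\rho\le1/2$, proves the second
claim. \hfill$\square$

\subsection{Proof of Lemma \ref{lemopt}}\label{popt}
As in \cite{Rogozin}, we treat the local gradients as an inexact model of $f$.
Define the affine function
\[
\psi_k(y)=\frac1N\sum_i\big[f_i(x_{i,k})+\langle g_{i,k},y-x_{i,k}\rangle\big],
\]
whose gradient is $\bar g_k$. Smoothness gives
$f(\bar x_k)\le\psi_k(\bar x_k)+\frac L2|\bs x_k^\perp|^2$. Convexity gives
$\psi_k(\bar z_k)\le f^*+\langle\bar g_k,\bar z_k-x^*\rangle$. Moreover, every
convex $L$-smooth function satisfies
$f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle
+\frac1{2L}\|\nabla f_i(y)-\nabla f_i(x)\|^2$. Hence
\begin{align*}
\psi_k(\bar x_{k-1})&\le f(\bar x_{k-1})
-\frac1{2LN}\sum_i\|g_{i,k}-\nabla f_i(\bar x_{k-1})\|^2\\
&\le f(\bar x_{k-1})-\frac1{4L}|\bs g_k-\bs g_{k-1}|^2
+\frac L2|\bs x_{k-1}^\perp|^2 .
\end{align*}
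By (\ref{alg}), $A_k\bar x_k=A_{k-1}\bar x_{k-1}+k\bar z_k$, and so
$A_k\psi_k(\bar x_k)=A_{k-1}\psi_k(\bar x_{k-1})+k\psi_k(\bar z_k)$. We insert
the three bounds and sum over $k\in[K]$. Note that $A_{k-1}\ge k^2/4$ for $k\ge2$
and $|\bs g_1-\bs g_0|\le LR$. By Lemma \ref{lemnet}, also
$L\sum_kA_k|\bs x_k^\perp|^2\le8L\eta^2E^2\le\eta E^2$. We obtain
\begin{equation}\label{primal}
A_K(f(\bar x_K)-f^*)\le\sum_{k=1}^K\langle\bar g_k,w_k\rangle
-\frac{H^2}{16L}+\frac{LR^2}{16}+\eta E^2 .
\end{equation}

Let $\phi_k(z)=\langle\bar s_k,z\rangle+\|z\|^2/(2\eta)$. On the ball of radius
$R$, the point $z_k^\circ=\clip_R(-\eta\bar s_k)$ minimizes $\phi_k$, and
$z_{i,k}$ minimizes $\phi_k+\langle e_{i,k},\cdot\rangle$. Strong convexity gives
\begin{align*}
\phi_k(z_{i,k})&\le\phi_k(z_k^\circ)+\langle e_{i,k},z_k^\circ-z_{i,k}\rangle
-\frac{\|z_k^\circ-z_{i,k}\|^2}{2\eta}
\le\phi_k(z_k^\circ)+\frac\eta2\|e_{i,k}\|^2,\\
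\phi_{k-1}(z_{i,k})&\ge\phi_{k-1}(z_{k-1}^\circ)
+\frac{\|z_{i,k}-z_{k-1}^\circ\|^2}{2\eta}\\
&\ge\phi_{k-1}(z_{k-1}^\circ)+\frac{\|z_{i,k}-z_{i,k-1}\|^2}{4\eta}
-\frac\eta2\|e_{i,k-1}\|^2 .
\end{align*}
The last step uses $\|z_{i,k-1}-z^\circ_{k-1}\|\le\eta\|e_{i,k-1}\|$, with
$e_{i,0}=0$. The two left-hand sides differ by
$k\langle\bar u_k,z_{i,k}\rangle$. Subtract, sum over $k$ and average over $i$.
Since $\phi_0(z_0^\circ)=0$ and $\phi_K(z_K^\circ)\le\phi_K(x^*)$, this yields
\begin{equation}\label{dual}
\sum_{k=1}^K\langle\bar u_k,w_k\rangle\le\frac{R^2}{2\eta}+\eta E^2
-\frac{Z^2}{4\eta}.
\end{equation}
Now substitute $\bar g_k=\bar u_k-\bar\xi_k$ and (\ref{dual}) into
(\ref{primal}). By Lemma \ref{lemnet},
\[
2\eta E^2\le96\eta H^2+6\eta(36L^2R^2+900K^2\Xi^2).
\]
Since $96\eta\le1/(16L)$, the terms in $H^2$ have a nonpositive sum, and the
lemma follows. \hfill$\square$

\subsection{Proof of Lemma \ref{lemsample}}\label{psample}
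Condition on $x_{i,k}$. Let $X_1,\dots,X_b$ be the noises in one batch, let
$X_l'$ be independent copies, and let $\epsilon_l$ be independent random signs.
Then
\[
\E\Big\|\sum_lX_l\Big\|^p\le\E\Big\|\sum_l\epsilon_l(X_l-X_l')\Big\|^p
\le\E\Big(\sum_l\|X_l-X_l'\|^2\Big)^{p/2}\le b(2\sigma)^p .
\]
So the error of a batch mean has $L^p$ norm at most $\sigma_b$.

Suppose that more than $n/2$ of the first $n$ batch means lie within $r$ of
$g_{i,k}$. Then the ball selected about $c_{i,k}$ has radius at most $2r$ and
contains one of them, so $\|c_{i,k}-g_{i,k}\|\le3r$. Take $r=4\sigma_bt$ with
$t\ge1$. Markov's inequality and a union bound over subsets give
\[
\PP\{\|c_{i,k}-g_{i,k}\|>12\sigma_bt\}\le2^n(4t)^{-n/2}=t^{-n/2}.
\]
Integrating, $\E(\|c_{i,k}-g_{i,k}\|/(12\sigma_b))^{n/4}\le2$. Thus $U_{i,k}^2$
has $L^{n/16}$ norm at most $25^4$. By Minkowski's inequality, so does the
average of $U_{i,k}^2$ over $i$ and $k$. This average exceeds $e\cdot25^4$ with
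probability at most $e^{-n/16}\le\delta/8$. Since
$Q_k^2\le\frac1N\sum_iU_{i,k}^2$ and $K+1\le2K$, the first claim follows.

For the other claims, let $X=\widehat g_a-c_a$. Then $\E_aX=g_a-c_a$ and
\[
\E_a\|X\|^p\le(\sigma_b+\|c_a-g_a\|)^p\le\sigma_b^pU_a .
\]
Using (\ref{cond}), we obtain
\begin{align*}
\|c_a+\E_aY_a-g_a\|&\le\E_a\|\clip_\lambda(X)-X\|
\le\lambda^{1-p}\E_a\|X\|^p\le\kappa U_a,\\
\E_a\|Y_a\|^2&\le2\lambda^{2-p}\E_a\|X\|^p\le2\lambda\kappa U_a,\\
\E_a\|Y_a^j\|&\le(2^{q(j-1)}\theta)^{1-p}\,\E_a\|Y_a\|^p
\le2^{-p(j-1)}\cdot2\Delta U_a\le2^{2-j}\Delta U_a .
\end{align*}
This completes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{lemnoise}}\label{pnoise}
Let $\mathcal A$ be the event $\sum_kQ_k^2\le C_1K$. On $\mathcal A$ we also have
$\sum_kQ_k\le C_1K$. We use repeatedly that $\sqrt K\Delta=K\kappa=LR/K$.

\emph{Step 1: disagreement.} By the definition of the levels,
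$|\bs y^j_k|\le2^{qj}\theta$. Hence (\ref{cond}), (\ref{mix}) and (\ref{release})
give
\[
|\bs\xi_k^\perp|\le|\bs c_k-\bs g_k|+\sum_{j\ge0}(2^q\rho)^j\theta
\le\sigma_b\sqrt{Q_k}+2\theta\le3\theta Q_k .
\]
On $\mathcal A$, therefore, $\rho\,\Xi_2\le3\Delta\sqrt{C_1K}\le CK\kappa$.

\emph{Step 2: two filtrations.} Given $(x_{i,k},c_{i,k})$, we may generate the
pieces $Y_a^0,\dots,Y_a^J$ one after another. Each piece is drawn from its
conditional law given the earlier pieces of $Y_a$, using a fresh independent
seed. This does not change the law of the process. By (\ref{release}), the piece
$Y_a^j$ affects $\bs x$ and $\bs z$ only through $\bs u_{k(a)+j}$. Its seed is
therefore not needed before stage $k(a)+j$. This gives two filtrations on the
same probability space.
\begin{itemize}
\item In the \emph{sampling order}, stage $k\le K$ reveals $\bs c_k$ and then,
one at a time, the vectors $Y_a$ with $k(a)=k$.
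\item In the \emph{release order}, stage $k\le K+J$ reveals $\bs c_k$ (if
$k\le K$) and then, one at a time, the pieces $Y_a^j$ with $k(a)+j=k$.
\end{itemize}
In both orders, $w_k$ is known at the start of stage $k$.

Consider the law of $Y_a^j$ given the past in the release order, and let
$\mu_a^j$ be its mean. If an earlier piece of $Y_a$ is nonzero, then $Y_a^j=0$.
Otherwise, this law is the law under $\E_a$ conditioned on
$\{Y_a^0=\dots=Y_a^{j-1}=0\}$. That event has probability at least $1/2$, because
the coin makes $Y_a=0$ with probability at least $1/2$. In both cases, the
conditional moments of $\|Y_a^j\|$ are at most twice its moments under $\E_a$.
Also $\mu_a^0=\E_aY_a^0$. Lemma \ref{lemsample} now gives
\begin{equation}\label{mu}
\|c_a+\mu_a^0-g_a\|\le(\kappa+4\Delta)U_a\le5\Delta U_a,\qquad
\|\mu_a^j\|\le2^{3-j}\Delta U_a\quad(j\ge1).
\end{equation}

\emph{Step 3: three martingales.} Let
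$\zeta_k=\frac1{Nn}\sum_{(a,j):\,k(a)+j=k}(Y_a^j-\mu_a^j)$, and define
\begin{align*}
\mathcal M_1&=(\zeta_0,\dots,\zeta_K)\in\R^{d(K+1)},\\
\mathcal M_2&=\frac1{4KR\,Nn}\sum_a\langle Y_a-\E_aY_a,\,w_{k(a)}\rangle,\\
\mathcal M_3&=\frac1{4KR\,Nn}\sum_a\sum_{j=1}^J
\langle Y_a^j-\mu_a^j,\,w_{k(a)+j}-w_{k(a)}\rangle .
\end{align*}
Here $\mathcal M_2$ is a sum of martingale differences in the sampling order, and
$\mathcal M_1,\mathcal M_3$ are such sums in the release order. We have
$\|w_k\|\le2KR$, $\|Y_a\|\le2\lambda$ and $\sum_j\|Y_a^j\|^2=\|Y_a\|^2$. So in
each case the increments and the predictable variation are at most
\begin{equation}\label{incr}
\frac{4K\kappa}{n}\qquad\text{and}\qquad\frac{4K\kappa^2}{n}\sum_{k=0}^KQ_k,
\end{equation}
these being the values of $4\lambda/(Nn)$ and $(Nn)^{-2}\sum_a4\lambda\kappa U_a$.
Put $r_0=2\sqrt{C_1}K\kappa$ and apply Lemma \ref{lembern} with $\alpha=r_0/n$,
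$v=r_0^2/n$ and $r=2r_0$. For $l=1,2,3$, it gives
$\PP(\mathcal A\cap\{\|\mathcal M_l\|\ge2r_0\})\le2e^{-n}\le\delta/4$. Hence,
with probability at least $1-\delta$, the event $\mathcal A$ holds and
$\|\mathcal M_l\|\le CK\kappa$ for all $l$. We work on this event from now on.

\emph{Step 4: the bound on $\Xi_1$.} Averaging (\ref{release}) over the agents
gives
\begin{equation}\label{xibar}
\bar\xi_k=\bar c_k-\bar g_k+\frac1{Nn}\sum_{(a,j):\,k(a)+j=k}Y_a^j .
\end{equation}
By (\ref{mu}),
$\|\bar\xi_k-\zeta_k\|\le5\Delta Q_k+8\Delta\sum_{j=1}^k2^{-j}Q_{k-j}$. Taking
$\ell^2$ norms, $\Xi_1\le\|\mathcal M_1\|+13\Delta\sqrt{C_1K}\le CK\kappa$.
Together with Step 1, this proves the first claim.

\emph{Step 5: the linear term.} Since $w_k=0$ for $k>K$, (\ref{xibar}) gives the
identity
\begin{align*}
\sum_{k=0}^K\langle\bar\xi_k,w_k\rangle={}&4KR(\mathcal M_2+\mathcal M_3)
+\frac1{Nn}\sum_a\langle c_a+\E_aY_a-g_a,\,w_{k(a)}\rangle\\
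&+\frac1{Nn}\sum_a\sum_{j=1}^J\langle\mu_a^j,\,w_{k(a)+j}-w_{k(a)}\rangle .
\end{align*}
In absolute value, the first term is at most $CK^2R\kappa=CLR^2$. By Lemma
\ref{lemsample}, the second is at most $2KR\kappa\sum_kQ_k\le CLR^2$.

For the third, let $\Omega^2=\sum_{k\ge1}\|w_k-w_{k-1}\|^2$. For $k\in[K]$,
\[
w_k-w_{k-1}=k(\bar z_k-\bar z_{k-1})+(\bar z_{k-1}-x^*),
\]
while $\|w_{K+1}-w_K\|\le2KR$. Hence $\Omega\le K(Z+4R)$. The sequence
$(w_{k+j}-w_k)_{k\ge0}$ has $\ell^2$ norm at most $j\Omega$. By (\ref{mu}) and
the Cauchy--Schwarz inequality, the third term is at most
\[
\sum_{j\ge1}2^{3-j}\Delta\sqrt{C_1K}\,j\,\Omega=16\sqrt{C_1}\,K\kappa\,\Omega
\le CLR(Z+R)
\]
in absolute value. This proves the second claim. \hfill$\square$

\subsection{Proof of Theorem \ref{thmup}}\label{pup}
By Lemmas \ref{lemopt} and \ref{lemnoise}, with probability at least $1-\delta$,
\[
A_K(f(\bar x_K)-f^*)\le CLR^2+CLRZ-400LZ^2 .
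\]
Maximizing over $Z$ shows that $f(\bar x_K)-f^*\le CLR^2/K^2$. By (\ref{mix}),
$|M_k\bs a|\le|\bs a|$, so $|\bs x_k|\le R$ for all $k$. Consequently
$\|\hat x_i-\bar x_K\|\le\sqrt N\,2^{-\ell'}R\le R/K$ for every $i$. Smoothness
and the inequality $\|\nabla f\|^2\le2L(f-f^*)$ then give
\[
f(\hat x_i)-f^*\le2(f(\bar x_K)-f^*)+L\|\hat x_i-\bar x_K\|^2\le C_0LR^2/K^2 .
\]

The number of rounds is $(K+1)(2nb+\tau\ell)+2\tau(\ell'-\ell)$. We have
$n\le C\Lambda$ and
\[
nb\le n+\tau+\frac n{NK}\Big(\frac{2\sigma K^2}{LR}\Big)^q,\qquad
\Big(\frac{\sigma_b}\Delta\Big)^q=\frac1b\Big(\frac{2\sigma}{\Delta}\Big)^q
\le\frac n\tau\Big(\frac{2\sigma K^{3/2}}{LR}\Big)^q .
\]
Together with $\log K\le K$, these bounds give (\ref{rounds}).

For the last statement, define $\ell'$ with $0$ in place of $B^*$. Then
$2^{-\ell'}<1/N$, so all entries of $M_0$ are positive. Thus information from
every agent can reach every other agent during the averaging rounds of stage $0$.
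By relaying the labeled vectors $u_{i,0}$, all agents can set $v_{i,0}=\bar u_0$.
The bound $B^*$ was used only in (\ref{v0}), whose left-hand side is now zero.
\hfill$\square$

\subsection{Proof of Theorem \ref{thmlow}}\label{plow}
The proof uses several known devices: a chain split between two groups of agents
\cite{AS,Scaman}, random hidden directions \cite{WS}, a smoothed Nemirovski
function with a norm term \cite{NY,DG}, and an oracle that is rarely informative
\cite{Arjevani,WBSS}. The logarithmic factor comes from counting paths of
information in Step 4.

Regular expanders of bounded degree exist for all large $N$ \cite{Friedman}. Let
$W$ be a fixed power of the lazy random walk on such a graph, or
$\frac1N\bs1\bs1^\top$ for small $N$. For an absolute constant $D_0\ge2$, this
gives a doubly stochastic matrix with positive diagonal and
$\|W-\frac1N\bs1\bs1^\top\|\le1/2$, whose nonzero entries are at least $1/D_0$.
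Each row has at most $D_0$ nonzero entries. Let $W_t=W$ if $\tau$ divides $t$,
and $W_t=I$ otherwise. This network satisfies Assumption \ref{a3} and is
$\tau$-strongly connected.

Suppose that $T$ rounds suffice on this network in every dimension. We derive
four lower bounds on $T$ from the output $\hat x_1$ of agent $1$. We use that a
Bernoulli variable $\chi$ with mean $\pi$ satisfies
\begin{equation}\label{bern}
(\E|\chi/\pi-1|^p)^{1/p}\le(2\pi^{1-p})^{1/p}\le2\pi^{-1/q}.
\end{equation}

\emph{Step 1: the term $\tau\log N$.} At most $D_0^{\lfloor T/\tau\rfloor}$
agents can influence $\hat x_1$. Suppose that this number is at most $N/2$. Take
$d=1$ and exact gradients. Give these agents the cost $0$, and give all others
the cost $\frac L2(x\mp R)^2$, with a common sign. Then
$f-f^*\ge\frac L4(x\mp R)^2$, so the two problems have no common
$\eps$-solution. The law of $\hat x_1$ is the same in both, so the algorithm
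fails on one of them with probability at least $1/2$. Hence
$D_0^{\lfloor T/\tau\rfloor}>N/2\ge1$, which gives $T\ge\tau\log N/C$.

\emph{Step 2: the term $\Se\Lambda/N$.} Let $\sigma R\ge16\eps$. Put
$\mu=4\eps/R^2\le L$ and $\pi=(8\eps/(\sigma R))^q\le1/4$. Give every agent the
cost $\frac\mu2(x\mp R)^2$ and the oracle $\mu x\mp\mu R\chi/\pi$. By
(\ref{bern}), Assumption \ref{a2} holds. Again the two problems have no common
$\eps$-solution. With probability at least $(1-\pi)^{NT}\ge e^{-2\pi NT}$, all
coins are zero and the two runs coincide. Therefore $2\delta\ge e^{-2\pi NT}$,
and so $T\ge c_p\Se\Lambda/N$.

\emph{Hidden directions.} For the remaining steps, set
\[
m=\lfloor\Ke/17\rfloor\ge4,\qquad a=R/\sqrt m,\qquad\gamma=a/(8m).
\]
Note that $LR^2/(256m^2)>\eps$. Let $\omega_1,\dots,\omega_m$ be a uniformly
random orthonormal system in $\R^d$, and write
$x_{[l]}=\langle\omega_l,x\rangle$. Condition on the randomness of the algorithm
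and on the oracle coins. Call a random point \emph{$j$-measurable} if it is then
a function of $\omega_1,\dots,\omega_j$ only. For such a point $y$ and $l>j$,
symmetry gives $\E[y_{[l]}^2\mid\omega_1,\dots,\omega_j]\le\|y\|^2/(d-m)$.
Consider any list of at most $NT+1$ such points, each with its own $j$. If $d$ is
large enough in terms of $N,T,m$, then Chebyshev's inequality and a union bound
show that, with probability at least $15/16$, every listed point satisfies
\begin{equation}\label{orth}
\|y\|>3R\qquad\text{or}\qquad|y_{[l]}|\le\gamma/4\ \text{ for all }l>j .
\end{equation}
In each step we define an auxiliary run, in which the oracle answers with
truncated functions. We then show that under (\ref{orth}) all its answers are
correct, so that it coincides with the true run. A failure probability above
$1/4$ for random directions implies the same for some fixed directions.

\emph{Step 3: the term $\tau\Ke$.} Put $x_{[0]}=a$ and
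\[
\mathcal C_i^j=\{x:\ \|x\|\le R,\ \ x_{[l-1]}-x_{[l]}\le\gamma
\text{ for all }l\in[j]\text{ with }l\equiv i\ (\mathrm{mod}\ 2)\}.
\]
Let $f_i=\frac L2\dist(\cdot,\mathcal C_i^m)^2$, with exact gradients. These
functions are convex and $L$-smooth. They all vanish at $x^*=a\sum_l\omega_l$,
which has norm $R$.

Suppose that $T\le\tau m/4$, so that $2\lceil T/\tau\rceil\le m-1$. In rounds
$(k-1)\tau+1,\dots,k\tau$ of the auxiliary run, a query $x$ of agent $i$ is
answered by $L(x-y)$. Here $y$ is the projection of $x$ onto $\mathcal C_i^j$,
where $j\in\{2k-1,2k\}$ has the parity of $i$. Messages pass only at the end of
these $\tau$ rounds. By induction, $x$ and $y$ are $j$-measurable, and $\hat x_1$
is $(m-1)$-measurable. Apply (\ref{orth}) to all these projections and to
$\hat x_1$. The constraints of $\mathcal C_i^m$ missing from $\mathcal C_i^j$
involve only coordinates with index above $j$, so $y$ satisfies them. Thus $y$ is
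also the projection onto $\mathcal C_i^m$, and all answers are correct.

Let $x=\hat x_1$. If $\|x\|>3R$, then $f(x)\ge2LR^2>\eps$. Otherwise
$|x_{[m]}|\le\gamma/4$, and so
$\sum_{l=1}^m(x_{[l-1]}-x_{[l]}-\gamma)\ge a/2$. The linear constraints of one
parity have orthogonal normals of squared norm at most $2$, and each parity is
held by at least $N/3$ agents. By the Bessel and Cauchy--Schwarz inequalities,
\[
f(x)\ge\frac L{12}\sum_{l=1}^m(x_{[l-1]}-x_{[l]}-\gamma)_+^2
\ge\frac{La^2}{48m}=\frac{LR^2}{48m^2}>\eps .
\]
The algorithm thus fails with probability at least $15/16$. Hence $T>\tau m/4$.

\emph{Step 4: the logarithmic factor.} Let $G=L\gamma/8$ and $\pi=(4G/\sigma)^q$.
Then $1/\pi=(16\sigma m^{3/2}/(LR))^q\ge c_p\Se/\Ke^{q/2}$. If $\tau\pi>1/4$, the
logarithm in the second term of the theorem is at most $C_p$, and Step 3 is
enough. So assume $\tau\pi\le1/4$. For $j\in[m]$, define
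\begin{align*}
h^j(x)&=G\max\Big\{2\|x\|-2R,\ \max_{l\in[j]}(-x_{[l]}-l\gamma)\Big\},\\
F^j(x)&=\min_y\Big\{h^j(y)+\frac L2\|x-y\|^2\Big\}.
\end{align*}
The function $h^j$ is convex and $2G$-Lipschitz. Hence its Moreau envelope $F^j$
is convex and $L$-smooth, has the same minimizers and minimum value, and
satisfies $F^j\ge h^j-2G^2/L=h^j-G\gamma/4$. The minimizing $y$ satisfies
$\nabla F^j(x)=L(x-y)$ and $\|x-y\|\le2G/L=\gamma/4$. Evaluating $h^m$ at
$\frac a2\sum_l\omega_l$ shows that $\min F^m\le-Ga/2<0$. In particular, the
minimizers have norm less than $R$. Give every agent the cost $F^m$ and the
oracle $\chi\nabla F^m(x)/\pi$. Since $\|\nabla F^m\|\le2G$, Assumption \ref{a2}
follows from (\ref{bern}).

Let $\chi_{i,t}$ be the coin of agent $i$ in round $t$. A \emph{path} to $(i,t)$
is a sequence of agents $i_1,\dots,i_t=i$ with $[W_r]_{i_{r+1}i_r}>0$ for all
$r<t$. Its \emph{score} is $\sum_{r\le\min\{t,T\}}\chi_{i_r,r}$. Let $j(i,t)$ be
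the largest score of a path to $(i,t)$. In the auxiliary run, a query $x$ at
$(i,t)$ is answered by $0$ if $\chi_{i,t}=0$. Otherwise it is answered by
$\nabla F^j(x)/\pi$, where $j=\min\{j(i,t),m\}$.

If $\chi_{i,t}=1$, every earlier call $(i',t')$ that can influence this query has
$j(i',t')\le j(i,t)-1$. By induction, when $\chi_{i,t}=1$ and $j=j(i,t)<m$, the
query is $(j-1)$-measurable and the answer is $j$-measurable. Likewise,
$\hat x_1$ is $(m-1)$-measurable if $j(1,T+1)<m$. Apply (\ref{orth}) to these
queries and, in the latter case, to $\hat x_1$.

Consider such a query $x$, and let $y$ be the minimizer in $F^j(x)$. If
$\|x\|>3R$, then $\|y\|\ge2R$. In this case the norm term attains the maximum in
both $h^j(y)$ and $h^m(y)$. Otherwise $|y_{[l]}|\le\gamma/2$ for all $l\ge j$,
and so $-y_{[l]}-l\gamma\le-y_{[j]}-j\gamma$ for $l>j$. In both cases
$h^m(y)=h^j(y)$. Since $h^m\ge h^j$ everywhere, $y$ is also the minimizer in
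$F^m(x)$. Thus all answers are correct.

Suppose that $j(1,T+1)<m$. Then either $\|\hat x_1\|>3R$ and $F^m(\hat x_1)>0$,
or $|(\hat x_1)_{[m]}|\le\gamma/4$ and
$F^m(\hat x_1)\ge-G(m+\frac12)\gamma\ge-Ga/4$. In both cases the error is at
least $Ga/4=LR^2/(256m^2)>\eps$.

It remains to bound the score. There are at most $D_0^{T/\tau}$ paths to
$(1,T+1)$, and each contains $T$ independent coins. Put $u=T/(m\tau)$. Using
$eu\le e^u$, we get
\[
\PP\{j(1,T+1)\ge m\}\le D_0^{T/\tau}\binom Tm\pi^m
\le\big(D_0^u\,e\,u\,\tau\pi\big)^m\le\big((eD_0)^u\,\tau\pi\big)^m .
\]
If $(eD_0)^u\le(\tau\pi)^{-1/2}$, this is at most $2^{-m}\le1/16$, and the
algorithm fails with probability at least $7/8$. Therefore
\[
T\ge\frac{m\tau\log(1/(\tau\pi))}{2\log(eD_0)}
\ge c_p\,\tau\Ke\log\Big(2+\frac{\Se}{\tau\Ke^{q/2}}\Big).
\]

In all four constructions, $x^*$ minimizes every $f_i$, so $B^*=0$. We have shown
that $T$ is at least $c_p$ times each of the three terms in the theorem.
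Averaging these bounds completes the proof. \hfill$\square$

\end{document}
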